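# Inductive Learning from Good Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling's generative representative sets teach each component of a theory by a few carefully contrasted examples that go through it. We ask what can be learned when those examples are merely random, and find that two at a time are enough. Every Boolean circuit of bounded fan-in, of any depth, is learnable in polynomial time under any distribution from pairs of independent random examples that go through the same gate. The gate is never named, the pairs come in no order, and most of them may be irrelevant. The hypothesis is reliable: it abstains on a small fraction of the inputs and is correct on all the others. The result extends to Horn clause theories with recursion and hidden atoms. Single examples in place of pairs do not suffice if one-way functions exist.

## 1 Introduction

Whether a class of concepts can be learned quickly depends on what the teacher does with the examples. If she only draws and labels them, Boolean circuits are not PAC-learnable under cryptographic assumptions [Valiant, 1984, Kearns and Valiant, 1994]. Ling [1991] proposed that good examples are those that *go through* every component of a description of the target. In the PAC setting, Ling observed that one example per term does not make k-term DNF properly learnable, while a *generative* set of two examples per term makes all DNF learnable.

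The two examples of a generative set have two properties. They go through the same component, and they are chosen to differ in everything that is irrelevant to it. The second property is the one that Ling's algorithm uses. We ask what the first is worth on its own. Suppose that the teacher draws two examples at random from those that go through some component, and does not say which component it was. What can be learned?

Our answer (Theorem 4.1) is that all polynomial-size circuits can be learned, under every distribution, and with a hypothesis that never gives a wrong answer. We start by explaining why existing methods cannot use such pairs. We then define the presentations and give an algorithm built from three operators. The main difficulty is depth: the learner never identifies a gate, so it must keep its errors from compounding without knowing what it is approximating. We next show that several very weak teachers meet our definition, and apply the result to Horn clause theories. Finally we show that several of the assumptions cannot be removed.

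The closest earlier result is that of Rivest and Sloan [1988], who introduced reliable learning. They learn any circuit from an ordered course with one lesson per gate, each lesson consisting of polynomially many examples labelled by that gate. Trimbach and Littman [2019] let the teacher filter examples instead of relabelling them, again with one ordered round per gate. We obtain the guarantee of Rivest and Sloan from unordered, anonymous lessons of two examples. Correlated examples have also been used to learn general DNF under the uniform distribution, from random walks [Bshouty et al., 2005] and from counts of shared terms [Yang et al., 2013].

Our pairs follow the latent class model of contrastive learning [Arora et al., 2019]. The general guarantees in that area, including the spectral analysis of HaoChen et al. [2021], assume that a loss can be minimized over a suitable class of representations. Shen [2025] gives an efficient algorithm for linear representations with a margin. Boix-Adserà [2024] extracts decision trees from a *given* representation in which the intermediate computations are linear. Our algorithm constructs such a representation, up to a small error, for every circuit. We know of no earlier polynomial-time result for general circuits from anonymous random lessons of constant size.

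## 2 Generative Sets and Lessons

Ling's learner computes the least general generalization (*lgg*) of every small subset of the good examples. This gives polynomially many candidate terms, among which random examples then decide. Random pairs defeat this method. Under the uniform distribution, the *lgg* of two random examples of a term retains about half of the irrelevant variables. An inner gate of a circuit is worse, since its arguments do not appear in the examples at all.

The learner of Rivest and Sloan does handle inner gates. When a lesson begins, it can already evaluate the earlier gates. It lists the polynomially many ways to define a new gate from them and discards those that the lesson refutes. Two examples are too few for this, and short lessons cannot simply be pooled, because nothing says which of them concern the same gate.

Our model and Ling's are incomparable. Ling's examples are chosen, but their grouping is hidden. Ours are random, but their grouping is visible, if only faintly.

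## 3 Intuitions of Good Pairs

Let $z(x)$ be any long vector of features that the learner can compute. If $x,x'$ are drawn independently from the same source, the mean of $z(x)z(x')^T$ is $\mu\mu^T$, where $\mu$ is the mean of $z$ in that source. With $p$ sources, the pairs therefore reveal a space of dimension at most $p$ that contains all the source means.

Suppose that the features are orthonormal and that some gate is a linear function of them. Its coefficient vector is then proportional to the mean of $z$ over the examples that go through it. So the learner can shorten $z$ to $p$ coordinates without losing that gate. It can then take products of the coordinates, which makes the next layer of gates linear, and shorten again. Alternating products with dimension reduction is an idea of Livni et al. [2013]. Here the pairs decide what is kept.

Each such round may multiply the error by a polynomial, which would limit us to constant depth. We overcome this by combining two devices. The learner abstains wherever $z(x)$ is unusually long, which turns a bound on the average error into a bound at every remaining input. This is akin to outlier removal [Blum et al., 1998] and to abstention in linear regression [Strehl and Littman, 2007]. The learner also includes enough products to express the restoring polynomial $3u^2-2u^3$ of von Neumann [1956], which *squares* the pointwise error of an approximate Boolean value.

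The learner cannot apply this polynomial, since it does not know which linear functions are gates. It does not have to. Once the restored gate lies in the span of the features, the source mean points to it. Squaring a small enough error more than pays for a polynomial loss, so the error stays the same at every depth.

## 4 Representative Pair Presentations

Let $X=\{0,1\}^n$, and let $D$ be an unknown distribution on $X$. For $g:X\to\{0,1\}$, let $D(g)$ be the probability that $g=1$, and let $D|g$ be $D$ conditioned on this event. Norms are Euclidean norms and operator norms, and $A\preceq B$ means that $B-A$ is positive semidefinite. Throughout, $k\ge2$ is a constant and $p\ge\max(n,5)$ is an integer.

**Definitions.** A function $g:X\to\{0,1\}$ is *simple over* functions $u_1,\dots,u_l$ if it equals, on $X$, a real polynomial in them of degree at most $k$ whose coefficients have absolute values summing to at most $p$. A *$(k,p)$-circuit* for $f$ is a list of *gates* $g_1,\dots,g_s$ with $s\le p$, such that each gate is simple over the variables and the earlier gates, and $f$ is simple over the variables and all the gates.

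An ordinary circuit with at most $p$ gates of fan-in two, over any basis, is a $(2,p)$-circuit.

**Definitions.** A *pair presentation* consists of at most $p$ distributions $D_i$ on $X$, called *sources*, with weights $w_i\ge0$ summing to 1. A pair is drawn by choosing $i$ with probability $w_i$ and then drawing $x,x'$ independently from $D_i$. The learner sees only $(x,x')$. The presentation *represents* $g$ if there is a real vector $\beta$ with $\|\beta\|\le p$ and

$$g(x)D(x)=\sum_i\beta_i\sqrt{w_i}\,D_i(x)\qquad\text{for all }x\in X. \tag{1}$$

It is *representative* for a circuit if it represents every gate.

The main case is that one source is $D|g$ and has weight at least $(D(g)/p)^2$. Then (1) holds with one nonzero coefficient. A gate with $D(g)=0$ needs no source. As in Ling's model, the good data need only be contained in the presentation: the remaining sources are arbitrary.

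**Theorem 4.1** *For each fixed $k$ there is an algorithm with the following property. It is given $n,p,\varepsilon,\delta$, random examples from $D$ labelled by $f$, and random pairs from a presentation that is representative for some $(k,p)$-circuit for $f$. It runs in time polynomial in $p$, $1/\varepsilon$ and $\log(1/\delta)$, and outputs a polynomial-time evaluable hypothesis $h:X\to\{0,1,?\}$. With probability at least $1-\delta$,*

$$h(x)\in\{f(x),\,?\}\ \text{ for every }x\in X,\qquad\text{and}\qquad \Pr_{x\sim D}[h(x)=\,?\,]\le\varepsilon .$$

The first guarantee holds even outside the support of $D$. Replacing "?" by 0 gives ordinary PAC-learning.

## 5 Three Operators and PAIR

We fix the following parameters. None of them changes from round to round.

$$m=(1+n+p)^{3k},\qquad \eta=\frac{\varepsilon}{p+1},\qquad \Lambda=\Big\lceil\sqrt{m/\eta}\,\Big\rceil,\qquad R=5(2^kp)^3,$$

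$$\xi=\frac1{80k^2p^2\Lambda},\qquad \zeta=16k^2p^2\xi^2,\qquad \lambda=\frac{\zeta^2}{3R^2},\qquad \theta=\frac{\zeta^2}{8p^2}.$$

They are chosen so that

$$5\zeta\Lambda=\xi. \tag{2}$$

**Definition.** A *conjecture* is a pair $(G,\psi)$, where $G\subseteq X$ and $\psi:G\to\mathbb R^p$ satisfies $\|\psi(x)\|\le3\Lambda$. It *captures* $g:X\to\{0,1\}$ if there is a vector $a$ with $\|a\|\le2$ such that

$$|\langle a,\psi(x)\rangle-g(x)|\le\xi\qquad\text{for every }x\in G.$$

The learner will be able to decide $G$ and evaluate $\psi$. It will not know the vectors $a$.

### 5.1 Expansion

Given a conjecture, put $y(x)=(1,x,\psi(x))$ for $x\in G$. Define $F:X\to\mathbb R^m$ by

$$F(x)=y(x)^{\otimes3k}\ \text{ for }x\in G,\qquad F(x)=0\ \text{ otherwise.}$$

**Lemma 5.1** *Let $g$ be simple over the variables and some functions captured by $(G,\psi)$. Then there is a vector $v$ with $\|v\|\le R$ such that $|\langle v,F(x)\rangle-g(x)|\le\zeta$ for every $x\in G$.*

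*Proof.* Write $g=Q(u_1,\dots,u_l)$ as in the definition of a simple function. On $G$, each $u_i$ is within $\xi$ of a linear form $\tilde u_i=\langle a_i,y\rangle$ with $\|a_i\|\le2$. The $u_i$ take values in $\{0,1\}$. So replacing them by the $\tilde u_i$ changes a monomial of degree at most $k$ by at most $(1+\xi)^k-1\le2k\xi$. Hence $\tilde g=Q(\tilde u_1,\dots,\tilde u_l)$ satisfies

$$|\tilde g-g|\le2kp\xi\le\tfrac12\qquad\text{on }G.$$

Let $\sigma(u)=3u^2-2u^3$. We have $|\sigma(u)|\le4u^2$ for $|u|\le\frac12$, and $\sigma(1-u)=1-\sigma(u)$. Since $g$ is Boolean, it follows that $|\sigma(\tilde g)-g|\le4(2kp\xi)^2=\zeta$ on $G$.

Let $e$ be the unit vector that selects the constant coordinate of $y$. Padding each monomial with factors $\langle e,y\rangle=1$ gives $\tilde g=\langle b,y^{\otimes k}\rangle$ with $\|b\|\le2^kp$. So $\sigma(\tilde g)=\langle v,F\rangle$ on $G$, where

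$$v=3\,b\otimes b\otimes e^{\otimes k}-2\,b\otimes b\otimes b .$$

This vector has norm at most $R$. ∎

### 5.2 Screening

Let $\Sigma=\mathbb E_D[FF^T]$. From unlabelled examples the learner finds an invertible matrix $W$ such that $S=(W^TW)^{-1}$ satisfies

$$\Sigma+\lambda I\ \preceq\ S\ \preceq\ \Sigma+3\lambda I. \tag{3}$$

It then sets

$$z(x)=WF(x),\qquad G'=\{x\in G:\ \|z(x)\|\le\Lambda\}.$$

Note that $z$ is defined on all of $X$ and vanishes outside $G$. For a Boolean function $g$, put $c_g=\mathbb E_D[g\,z]$.

**Lemma 5.2** *Assume (3). Then $D(G\setminus G')\le\eta$. Moreover, every $g$ as in Lemma 5.1 satisfies $\|c_g\|\le1$ and*

$$|\langle c_g,z(x)\rangle-g(x)|\le3\zeta\Lambda\qquad\text{for every }x\in G'.$$

*Proof.* We have $\mathbb E_D[zz^T]=W\Sigma W^T\preceq WSW^T=I$. So $\mathbb E_D\|z\|^2\le m$, and Markov's inequality gives $D(G\setminus G')\le m/\Lambda^2\le\eta$.

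The same matrix inequality gives $\mathbb E_D|\langle u,z\rangle|\le1$ for every unit vector $u$. As $z$ vanishes outside $G$, it follows that

$$\|\mathbb E_D[\varphi z]\|\le\gamma\qquad\text{whenever }|\varphi|\le\gamma\text{ on }G. \tag{4}$$

In particular $\|c_g\|\le1$.

Take $v$ from Lemma 5.1 and put $d=(W^T)^{-1}v$, so that $\langle d,z\rangle=\langle v,F\rangle$. Put

$$H=I-\mathbb E_D[zz^T]=W(S-\Sigma)W^T .$$

Then

$$d-c_g=Hd+\mathbb E_D\big[(\langle d,z\rangle-g)\,z\big].$$

By (4), the second summand has norm at most $\zeta$. For the first, $0\preceq H\preceq I$ gives

$$\|Hd\|^2\le d^THd=v^T(S-\Sigma)v\le3\lambda R^2=\zeta^2 .$$

Thus $\|d-c_g\|\le2\zeta$. For $x\in G'$ we conclude that

$$|\langle c_g,z(x)\rangle-g(x)|\le\|c_g-d\|\,\Lambda+\zeta\le3\zeta\Lambda. \qquad∎$$

### 5.3 Abstraction

This is the only operator that uses the pairs. Let $M=\mathbb E[z(x)z(x')^T]$, the mean being over a random pair. The learner finds a symmetric matrix $\hat M$ and a $p\times m$ matrix $U$ such that

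$$\|\hat M-M\|\le\theta,\qquad \|U-U_0\|\le\zeta/6, \tag{5}$$

where the rows of $U_0$ are orthonormal eigenvectors for the $p$ largest eigenvalues of $\hat M$. For $x\in G'$, let $\psi'(x)$ be $Uz(x)$ rounded to a fixed rational grid, with rounding error at most $\zeta/2$ in norm. Since $\|U\|\le2$, we have $\|\psi'(x)\|\le3\Lambda$. So $(G',\psi')$ is a conjecture.

**Lemma 5.3** *Assume (3) and (5). If $g$ is as in Lemma 5.1 and the presentation represents $g$, then $(G',\psi')$ captures $g$.*

*Proof.* Let $C$ be the matrix whose $i$-th column is $\sqrt{w_i}\,\mathbb E_{D_i}[z]$. The members of a pair are independent given the source, so $M=CC^T$. Multiplying (1) by $z(x)$ and summing over $x$ gives $c_g=C\beta$.

The rank of $M$ is at most $p$. By Weyl's inequality, every eigenvalue of $\hat M$ after the $p$ largest is at most $\theta$. So the projection $\Pi=U_0^TU_0$ satisfies $(I-\Pi)\hat M(I-\Pi)\preceq\theta I$, and therefore

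$$(I-\Pi)CC^T(I-\Pi)\preceq2\theta I .$$

It follows that $\|(I-\Pi)c_g\|\le\sqrt{2\theta}\,\|\beta\|\le\zeta/2$. Also $\|U^TU-\Pi\|\le3\|U-U_0\|\le\zeta/2$ and $\|c_g\|\le1$. Hence

$$\|U^TUc_g-c_g\|\le\zeta .$$

Put $a=Uc_g$, so that $\|a\|\le2$. For $x\in G'$,

$$|\langle a,\psi'\rangle-\langle c_g,z\rangle|\ \le\ \|a\|\,\|\psi'-Uz\|+\|U^TUc_g-c_g\|\,\|z\|\ \le\ \zeta+\zeta\Lambda\ \le\ 2\zeta\Lambda .$$

By Lemma 5.2 and (2), $|\langle a,\psi'(x)\rangle-g(x)|\le5\zeta\Lambda=\xi$. ∎

### 5.4 Convergence

```
G = X;  ψ = 0
repeat p times
    expand:    form F from (G, ψ)
    screen:    from fresh examples find W; form z and G'
    abstract:  from fresh pairs find U; form ψ'
    (G, ψ) = (G', ψ')
expand and screen once more, obtaining z and G'
from fresh labelled examples find ĉ with ‖ĉ − E[f z]‖ ≤ 1/(4Λ)
output h:  h(x) = ?  if x is not in G'
           h(x) = 1  if x is in G' and <ĉ, z(x)> > 1/2
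           h(x) = 0  otherwise
```

FIGURE 1: THE PAIR ALGORITHM

*Proof of Theorem 4.1.* Suppose first that all the estimates in Figure 1 meet their requirements.

We claim that after $t$ rounds, $D(G)\ge1-t\eta$ and the conjecture captures every gate $g_j$ with $j\le t$. This is trivial for $t=0$. If it holds for $t$, then every gate $g_j$ with $j\le t+1$ is simple over the variables and captured functions. Lemmas 5.2 and 5.3 then give the claim for $t+1$. Thus the old gates are derived afresh in each round, along with the new one.

After the loop all gates are captured, so Lemma 5.2 applies to $f$. The final set $G'$ has probability at least $1-(p+1)\eta=1-\varepsilon$. For every $x\in G'$,

$$|\langle\hat c,z(x)\rangle-f(x)|\le\tfrac14+3\zeta\Lambda<\tfrac12,$$

so $h(x)=f(x)$.

It remains to obtain the estimates. For fixed $k$, all our parameters and their reciprocals are bounded by polynomials in $p/\varepsilon$. In every round and for every $x\in X$,

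$$\|F(x)\|\le(4\Lambda)^{3k},\qquad \|z(x)\|\le(4\Lambda)^{3k}/\sqrt\lambda .$$

The first bound holds because $\|y\|^2\le1+n+9\Lambda^2\le16\Lambda^2$, and the second because $S\succeq\lambda I$. Neither depends on the round.

Condition on the earlier samples. The entries of $\Sigma$, $M$ and $c_f$ are then means of fixed, polynomially bounded functions. By Hoeffding's inequality and a union bound over the entries, $\mathrm{poly}(p/\varepsilon)\log(2/\delta)$ fresh draws estimate each of these three objects to any prescribed inverse polynomial accuracy in norm, with failure probability at most $\delta/(2p+2)$. The algorithm makes $2p+2$ such estimates.

For (3), take an empirical matrix $\hat\Sigma$ within $\lambda/2$ of $\Sigma$. Let $W$ be a rational approximation to $(\hat\Sigma+2\lambda I)^{-1/2}$, close enough that $S$ is within $\lambda/2$ of $\hat\Sigma+2\lambda I$. The condition number is polynomial, so inverse polynomial precision suffices.

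For (5), take a symmetrized empirical matrix within $\theta/2$ of $M$, and diagonalize it approximately. The computed vectors are close to exact eigenvectors of a nearby symmetric matrix, which we take as $\hat M$. No gap between eigenvalues is needed.

The hypothesis consists of the rational matrices $W,U$ of all rounds and the vector $\hat c$. It is evaluated round by round in exact arithmetic. Since $\psi$ is bounded and is rounded to a fixed grid each time, the lengths of the numbers do not grow. So evaluation takes polynomial time, and hence so does the whole algorithm. ∎

Labels are used only in the last estimate. The loop by itself yields $p$ features in which every gate of the hidden circuit is linear, to within $\xi$, at every point of $G$.

## 6 Various Teachers

Fix any circuit for $f$ with gates $g_1,\dots,g_s$ of fan-in two, and let $0<\rho\le1$. None of the following teachers chooses an example, so none has an opportunity to encode the circuit in her choices.

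- The *occasional* teacher draws $x$ from $D$. With probability $1-\rho$ she draws $x'$ independently from $D$. Otherwise she picks $j$ uniformly and draws $x'$ from $D$ conditioned on $g_j(x')=g_j(x)$.
- The *comparing* teacher is shown two independent examples from $D$. She picks a gate uniformly and reports whether it has the same value on both. Her one-bit report is flipped with probability $(1-\rho)/2$.
- The *leaning* teacher picks $j$ uniformly from $\{0,\dots,s\}$, where $g_0=0$. She draws two independent examples with probabilities proportional to $(1+\rho g_j(x))D(x)$.

**Theorem 6.1** *With any of these teachers and labelled examples from $D$, the guarantee of Theorem 4.1 is achieved in time polynomial in $n$, $s$, $1/\rho$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Take $p=\max\big(n,\,5,\,2s+1,\,\lceil3\sqrt{s+1}/\rho\rceil\big)$. We check (1) for each gate with $D(g_j)>0$.

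The occasional teacher has sources $D$, $D|g_j$ and $D|(1-g_j)$. The source $D|g_j$ has weight $\rho D(g_j)/s$, so (1) holds with $\|\beta\|\le\sqrt{s/\rho}$.

With the comparing teacher, keep the pairs for which the report is "same". The pair $(x,x')$ is kept with probability

$$\frac{1-\rho}2+\frac\rho s\sum_j\Big(g_j(x)g_j(x')+(1-g_j(x))(1-g_j(x'))\Big),$$

and the mean of this is at least $1/2$. The kept pairs form a presentation with the same sources as before. The weight of $D|g_j$ is at least $\rho D(g_j)^2/s$, so again $\|\beta\|\le\sqrt{s/\rho}$.

The leaning teacher has sources $D_j=(1+\rho g_j)D/Z_j$ with $1\le Z_j\le2$, each of weight $1/(s+1)$. We have $g_jD=(Z_jD_j-D_0)/\rho$, so $\|\beta\|\le3\sqrt{s+1}/\rho$. ∎

The comparing teacher can be simulated from the fraction of gates on which two inputs differ. Hence the function of any circuit can be learned by watching its inputs, its output, and how many of its gates switch between consecutive random inputs.

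## 7 Model Inference from Good Pairs

Let $LP$ be a list of $\ell$ ground definite clauses, each with at most $b\ge1$ atoms in its body. Recursion is allowed. Of the atoms, $n$ are *observable*. The others are *hidden*, and the learner is told nothing about them. An example $x\in\{0,1\}^n$ is a set of observable atoms. It is positive if a designated goal atom lies in the least Herbrand model of $LP\cup x$.

Forward chaining starts with the atoms of $x$ known and sweeps through the list $\ell$ times. A *step* is one clause in one sweep. The example *goes through* a step if, at that moment, the body of the clause is known and the head is not. The head then becomes known. Every sweep that changes anything adds one of at most $\ell$ heads, so this process computes the least model. A step is *live* if examples from $D$ go through it with positive probability.

**Theorem 7.1** *Fix $b$. Suppose that the teacher picks a live step uniformly and, without naming it, supplies two independent examples from $D$ conditioned on going through it. From such pairs and labelled examples, the guarantee of Theorem 4.1 is achieved in time polynomial in $n$, $\ell$, $1/\varepsilon$ and $\log(1/\delta)$.*

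*Proof.* Number the steps $1,\dots,\ell^2$, and let $g_\tau(x)=1$ if $x$ goes through step $\tau$. For an atom $A$, put

$$K_{A,\tau}=x_A+\sum_{\tau'<\tau:\ \text{step }\tau'\text{ has head }A}g_{\tau'},$$

where $x_A=0$ if $A$ is hidden. An atom becomes known at most once. So $K_{A,\tau}$ is 1 if $A$ is known before step $\tau$, and 0 otherwise. If the clause of step $\tau$ is $A$ :- $B_1,\dots,B_r$, then

$$g_\tau=(1-K_{A,\tau})\,K_{B_1,\tau}\cdots K_{B_r,\tau}.$$

This is a polynomial of degree at most $b+1$ in the variables and the earlier $g_{\tau'}$. Its coefficients have absolute sum at most $(\ell^2+2)^{b+1}$. The target is $K_{\mathrm{goal},\,\ell^2+1}$.

The $g_\tau$ therefore form a $(b+1,p)$-circuit for the target, with $p=\max\big(n,(\ell^2+2)^{b+1}\big)$. Each live step has a source $D|g_\tau$ of weight at least $1/\ell^2$, so Theorem 4.1 applies. ∎

If $LP$ is nonrecursive and is listed in order of dependency, only the first sweep is live. A good pair is then just two random examples that use the same clause. Function-free first-order programs with boundedly many variables per clause are covered through their polynomially many ground instances. Finite automata on strings of a given length are covered too, with one clause for each transition and position. A good pair is then two random strings that take the same transition at the same position.

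## 8 Limits of Learning from Pairs

Can the definition of a presentation be weakened? Three natural weakenings make it useless.

**Theorem 8.1** *If one-way functions exist, circuits of fan-in two are not PAC-learnable in polynomial time in any of the following settings.*

*(a) The learner sees only one member of each pair of the occasional teacher, even with $\rho=1$.*

*(b) Each $D|g_j$ is a source of weight $D(g_j)^2/(2s)$, but the remaining pairs have an arbitrary distribution.*

*(c) The presentation satisfies (1) for every gate with $\|\beta\|\le\sqrt{2s}$, but the number of sources is unrestricted.*

*Proof.* One-way functions yield pseudorandom functions [Håstad et al., 1999, Goldreich et al., 1986], and then circuits are not PAC-learnable from random examples [Valiant, 1984]. So it suffices in each case to simulate a permitted teacher using only draws from $D$.

In (a), each member of a pair has distribution exactly $D$.

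For (b), the good pairs contribute the measure

$$A(x,x')=\frac1{2s}\sum_jg_j(x)g_j(x')D(x)D(x')\ \le\ \tfrac12D(x)D(x').$$

So two independent draws from $D$ are a permitted teacher.

For (c), draw $x$ from $D$. With probability $1/2$ let $x'=x$, and otherwise draw $x'$ independently. We decompose this distribution into sources. The measure $B(x,x')=\frac12D(x)D(x')-A(x,x')$ is nonnegative and symmetric, and its row sums satisfy $B(x)\le D(x)/2$. Take the following sources:

- $D|g_j$, with weight $D(g_j)^2/(2s)$, for each gate with $D(g_j)>0$;
- the equal mixture of the points $y$ and $y'$, with weight $2B(y,y')$, for each ordered pair $(y,y')$;
- the point $y$, with weight $D(y)/2-B(y)$, for each $y$.

The first kind contributes $A$. The second contributes $B$, together with an extra mass $B(y)$ at each diagonal pair $(y,y)$. The third raises this extra mass to $D(y)/2$. The total is the distribution described, and (1) holds with $\|\beta\|\le\sqrt{2s}$. ∎

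By (a), two is the least size of a useful anonymous lesson. The restriction on fan-in is also needed if the hypothesis is to be reliable. Kivinen [1989] showed that conjunctions are not reliably learnable from polynomially many random examples, and the obstacle remains when pairs are available.

**Theorem 8.2** *Let the target be a single AND gate of unbounded fan-in, and let $D|f$ be the only source. For even $n$, the guarantee of Theorem 4.1 with $\varepsilon=\delta=1/4$ requires at least $\binom n{n/2}/16$ draws in the worst case.*

*Proof.* Let $Y$ be the set of vectors with exactly $n/2$ ones. Let $D$ put mass $1/2$ on the all-ones vector and spread the rest uniformly over $Y$. Let $f_0$ be the conjunction of all the variables, and for $y\in Y$ let $f_y$ be the conjunction of the variables that are 1 in $y$. On the support of $D$, these two functions differ only at $y$. So the distributions of $q$ draws (examples or pairs) under $f_0$ and under $f_y$ are within total variation distance $2q/|Y|$.

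Under $f_0$, with probability at least $3/4$ the hypothesis answers 0 on at least half of $Y$. Hence some $y\in Y$ has $\Pr[h(y)=0]\ge3/8$. Under $f_y$, this probability must be at most $1/4$. Therefore $2q/|Y|\ge1/8$. ∎

## 9 Conclusions and Further Research

Two examples that go through the same component need not be chosen for contrast. Drawn at random, and with the component unnamed, such pairs make every circuit reliably learnable in polynomial time. The polynomial is of high degree, and we make no claim that PAIR is practical. Its hypothesis evaluates the target but does not exhibit the teacher's gates or clauses.

Three questions remain open. Can the gates themselves be recovered when there are no irrelevant sources? Does Theorem 4.1 hold when the source for a gate $g$ is only within a constant factor of $D|g$? And can a recursive program be learned from pairs that use the same clause, but possibly in different sweeps?
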